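# Polynomial-Time Verification of Smooth Neural Feedback Loops: Reachability Analysis over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed feedback loop with a tanh, sigmoid or softplus controller can be verified over an infinite horizon, to tolerance $2^{-b}$, in time polynomial in $b$ and in the length of a linear temporal logic specification. The hypothesis is that the loop is non-chaotic in the sense of Morse and Smale. It may have several attractors and saddles, and the initial set may straddle their separatrices. The main tool is an end-to-end Taylor model of long trajectory segments, expanded in boundary data, whose radius of convergence does not shrink with the horizon. The same model gives polynomial-time reachability analysis over bounded horizons, where input-space branching can take exponential time. Finally, we prove a dichotomy: on an open and dense set of invertible loops, unbounded-horizon verification is either polynomial-time or PSPACE-hard, according to whether the loop is chaotic.

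## 1 Introduction

A neural network controller acts repeatedly, so certifying it means certifying a dynamical system $x_{t+1}=F(x_t)$. The task takes the form

$$J(x_0,x_1,x_2,\dots)\le 0\qquad\forall x_0\in\mathcal X, \tag{1}$$

where $\mathcal X$ is a set of initial states and $J$ measures how badly a trajectory violates the specification.

For a single step, Sharifi and Fazlyab [1] solve (1) to any tolerance by combining an end-to-end Taylor expansion, a Hessian bound, and branch-and-bound (BnB). In closed loop, they enclose the reachable set after each step. The enclosure errors accumulate (the wrapping effect), so the tolerance of one step is no longer a tolerance for (1). Unrolling the loop restores completeness, but its cost can be exponential in the horizon even for one neuron (Example 1).

This paper asks when end-to-end abstraction can be both complete and efficient over long horizons. We trace the exponential cost to the choice of expansion variable. Near a saddle, a trajectory is an ill-conditioned function of its initial state. It is a well-conditioned analytic function of its stable coordinates on entry and its unstable coordinates on exit. A non-chaotic trajectory consists of boundedly many such passages and short transits between them, so boundedly many variables describe it at any horizon.

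### 1.1 Contributions

- **Bounded horizons.** If the only recurrence in the loop consists of finitely many hyperbolic periodic orbits, we solve horizon-$T$ problems to tolerance $\varepsilon$ in time polynomial in $T$ and $\log(1/\varepsilon)$ (Theorem 1).
- **Unbounded horizons.** Under an additional transversality condition, we verify any linear temporal logic (LTL) formula in time polynomial in its length and $\log(1/\varepsilon)$ (Theorem 2). In particular, the distance to the boundary of a region of attraction is computable in polynomial time (Corollary 1).
- **A dichotomy.** On an open and dense set of invertible loops, either Theorem 2 applies or the problem is PSPACE-hard (Theorem 3).

All running times refer to a fixed loop, and hence to a fixed state dimension.

§2 formulates the problem and §3 constructs the Taylor models. §4 and §5 treat bounded and unbounded horizons, and §6 proves the dichotomy.

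### 1.2 Related Work

**Closed-loop verification:** Existing methods use neuron-wise Taylor models [2], Lipschitz bounds [3], end-to-end bounds on higher derivatives [1, 4], or BnB on the feedback system [5]. Bournez, Cohen and Wurm [6] show that reachability for iterated narrow networks is NP-hard over bounded horizons, including for smooth activations, and is undecidable over unbounded horizons for ReLU. They point to restrictions on the dynamics as a route to tractability.

**Robustness and decidability:** Our notion of tolerance follows $\delta$-decidability [7]. Robust systems can be verified over unbounded horizons by grid abstractions [8, 9], which use on the order of $2^{nb}$ cells at resolution $2^{-b}$. Polynomially robust reachability lies in PSPACE and is complete for it [10, 11]. Cotler and Rezchikov [12] study the computational limits of structurally stable systems. Basins of attraction are computable for structurally stable planar flows [13], and hyperbolic Julia sets are computable in polynomial time [14]. We know of no earlier bound polynomial in $b$ for temporal verification of nonlinear multistable systems in arbitrary fixed dimension.

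**Tools:** The boundary value problem near a saddle is due to Shilnikov [15]. That analyticity makes high-precision maximization tractable is known in real complexity theory [16]. Lemma 4 is a version, for non-invertible maps, of Lipschitz shadowing [17], with transversality in Mañé's adjoint form [18]. Lemma 5 is a real-valued form of the stuttering principle [19], and the lasso encoding comes from bounded model checking [20]. The density statement in Theorem 3 rests on Crovisier's theorem [21].

### 1.3 Preliminaries and Notation

We write $\|\cdot\|$ for the maximum norm of a vector or of a sequence of vectors, and $\mathcal X^\varepsilon$ for the closed $\varepsilon$-neighborhood of $\mathcal X$. The closed unit polydisc in $\mathbb C^n$ is $\mathbb D$, and $Q=[-\frac12,\frac12]^n$. Time is measured in bit operations.

A *$\delta$-pseudo-orbit* is a sequence with $\|y_{t+1}-F(y_t)\|\le\delta$, and an *orbit* is a $0$-pseudo-orbit. A pseudo-orbit is *closed* if it has at least one step and ends where it starts. A point is *chain recurrent* in $K$ if it lies on a closed $\delta$-pseudo-orbit in $K$ for every $\delta>0$. A point $p$ of period $d$ is *hyperbolic* if $DF^d(p)$ has no eigenvalue of modulus one.

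**Fact 1** [22]. *Given $s$ integer polynomials in $k$ variables, with degrees at most $D\ge2$ and $\tau$-bit coefficients, the sign vectors that they realize on $\mathbb R^k$ can be listed in time $(sD)^{O(k)}\tau^{O(1)}$.*

## 2 Problem Statement

**Closed-loop model:** We fix a map $F$ and a nonempty compact set $K\subset\mathbb R^n$.

**Assumption 1 (Analytic loop).** $F(K)\subset\operatorname{int}K$, and $F$ extends holomorphically to a complex neighborhood of $K$. For rational $x$ near $K$, $F(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the length of $x$.

The main example is a *network loop* $F(x)=Ax+B\pi(x)$ with rational data, where $\pi$ has tanh, sigmoid or softplus activations. These activations are holomorphic with $|\sigma'|\le2$ on $|\operatorname{Im}z|\le\frac12$. Hence $F$ is holomorphic on a strip whose width is computable from the weights.

We fix rationals $\rho>0$, $\Lambda\ge2$ and $H>0$ such that $\|DF\|\le\Lambda$ and $DF$ is $H$-Lipschitz on every real ball of radius $\rho$ centered in $K$.

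**Assumption 2 (Finite recurrence).** The chain recurrent points in $K$ form finitely many hyperbolic periodic orbits $O_1,\dots,O_q$.

This holds, for instance, if a continuous energy strictly decreases at every step, except at finitely many hyperbolic equilibria.

**Assumption 3 (Transversality).** Let $(x_t)$ be any orbit in $K$ indexed by $\mathbb Z$ or by $\{0,1,\dots\}$. The only bounded solution of $\lambda_t=DF(x_t)^\top\lambda_{t+1}$, subject to $\lambda_0=0$ in the second case, is $\lambda=0$.

For diffeomorphisms, Assumptions 2 and 3 are the Morse–Smale conditions. We do not require $F$ to be invertible.

**Bounded-horizon specifications:** A *circuit* $J(x_0,\dots,x_T)$ is built with min, max and negation gates from rational affine functions whose linear parts have $\ell_1$ norm at most one. Every circuit is 1-Lipschitz. Maximizing $J=c^\top x_T$ gives the support function of the exact reachable set.

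**Unbounded-horizon specifications:** LTL formulas are built with $\neg$, $\wedge$, next ($\mathsf X$) and until ($\mathsf U$) from rational atoms $c^\top x+c_0$ with $\|c\|_1\le1$. We use the robust semantics [23]:

$$[c^\top x+c_0]_t=c^\top x_t+c_0,\qquad[\neg\varphi]_t=-[\varphi]_t,\qquad[\varphi\wedge\psi]_t=\min([\varphi]_t,[\psi]_t),$$

$$[\mathsf X\varphi]_t=[\varphi]_{t+1},\qquad[\varphi\,\mathsf U\,\psi]_t=\sup_{s\ge t}\min\big([\varphi]_t,\dots,[\varphi]_{s-1},[\psi]_s\big).$$

A large constant atom serves as "true" in defining eventually ($\Diamond$) and always ($\Box$). Let $J_\varphi(\xi)=[\varphi]_0$ for a bounded sequence $\xi$. This function is 1-Lipschitz. A positive value implies that $\varphi$ holds, and a negative value implies that it fails. Let $J^*_\varphi(\mathcal X)$ be its supremum over orbits starting in $\mathcal X$.

**Problem 1.** Given $\varphi$, a tolerance $\varepsilon=2^{-b}$, and a nonempty rational polytope $\mathcal X$ with $\mathcal X^\varepsilon\subset K$, compute $\hat J$ such that

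$$J^*_\varphi(\mathcal X)-\varepsilon\le\hat J\le J^*_\varphi(\mathcal X^\varepsilon)+\varepsilon. \tag{2}$$

Here $\varphi$ describes the undesired behavior. If $\hat J\le-\varepsilon$, then (1) is certified. Otherwise, an actual trajectory starting within $\varepsilon$ of $\mathcal X$ comes within $2\varepsilon$ of a violation. We allow the enlargement of $\mathcal X$ because $J^*_\varphi$ can jump when $\mathcal X$ touches a separatrix.

## 3 Sound Taylor Approximation of Long Trajectories

### 3.1 Expansion in the initial state

We first show that the direct approach is exponential, even with exact local constants and optimal expansion points.

**Example 1.** Let $F(x)=\tanh(\mathbf 1^\top x)\mathbf 1$ on $K=\mathcal X=[-1,1]^2$. The variable $u=\mathbf 1^\top x$ evolves by $u\mapsto2\tanh u$. The loop has two sinks and one saddle, and it satisfies Assumption 2. The first coordinate of $x_T$ is a function $J(x)=\psi(u)$ with $|\psi|\le1$, $\psi(0)=0$ and $\psi'(0)=2^{T-1}$.

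Suppose a rectangle meets the line $u=0$ in a segment of horizontal extent $w$. It then contains a square of side $w$ whose center has $u=0$ and whose corners $x_\pm$ have $u=\pm w$. In any $\ell_p$ norm, its Lipschitz constant is at least $2^{T-1}$. The zeroth-order upper bound of [1] is therefore at least $2^{T-2}w-1$.

For the first-order bound, let $M\succeq\nabla^2J$ on the rectangle and put $m=\mathbf 1^\top M\mathbf 1/4$. Then $\psi''\le m$ on $[-w,w]$, so

$$-1\le\psi(-w)\le-2^{T-1}w+mw^2/2.$$

The quadratic majorant is nonnegative at the center. Its average at $x_\pm$ is thus at least $mw^2/2\ge2^{T-1}w-1$.

Termination at tolerance one requires every upper bound to be at most $2$, which forces $w\le12\cdot2^{-T}$. BnB on the unrolled loop therefore needs at least $2^T/6$ rectangles.

### 3.2 Expansion in boundary data

A *frame* consists of finitely many disjoint *blocks* $B_j\subset\operatorname{int}K$, a permutation $j\mapsto j'$, and rationals $r>0$ and $0<\theta<1$. Each block has the form $\{|v|\le r\}$ in rational affine coordinates $v=(v^s,v^u)$, where $|v|=\max(\|v^s\|_2,\|v^u\|_2)$. We require $F$ to be holomorphic near the complex ball $|v|\le r$. From the coordinates of $B_j$ to those of $B_{j'}$, it must read

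$$F(v)=(A_j^sv^s,\ A_j^uv^u)+g_j(v)$$

with rational matrices. With $\kappa=(1-\theta)/3$, we also require

$$\|A_j^s\|_2<\theta,\qquad\|(A_j^u)^{-1}\|_2<\theta,\qquad|g_j(0)|<\kappa r,\qquad|Dg_j(v)|<\kappa \tag{3}$$

on that complex ball, where the last norm is the one induced by $|\cdot|$.

The *core* of a block is $\{|v|<r/(4n)\}$. A *sojourn* is an orbit segment whose successive states lie in the cores of $B_j,B_{j'},B_{j''},\dots$

**Lemma 1 (Decomposition).** *Under Assumptions 1 and 2, there are a frame and an integer $N$ such that every finite or forward-infinite orbit in $K$ splits into at most $q$ sojourns and at most $N$ other states.*

See Appendix A for the proof. The next lemma parametrizes sojourns of every length over one fixed domain. Put $\mu=\theta+\kappa<1$.

**Lemma 2 (Sojourn charts).** *For every block $B_j$ of a frame and every $L\ge0$, there is a map $\Theta(z)=(x_0,\dots,x_{L+1})$, holomorphic near $\mathbb D$ and bounded independently of $L$, with the following properties.*

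*(a) For real $z\in\mathbb D$, $\Theta(z)$ is an orbit segment. For rational $z$, it is computable within $2^{-k}$ in time polynomial in $L$, $k$ and the length of $z$.*

*(b) Every sojourn $x_0,\dots,x_L$ starting in $B_j$, followed by $F(x_L)$, equals $\Theta(z)$ for some $z\in Q$.*

*Moreover, there are polynomial-time computable points $p_j\in B_j$ with $F(p_j)=p_{j'}$, and a constant $C_0$, such that every such sojourn satisfies*

$$\|x_t-F^t(p_j)\|\le C_0\,\mu^{\min(t,L-t)}. \tag{4}$$

*The estimate also holds for $L=\infty$.*

*Proof.* Index the frame data by time along $j,j',j'',\dots$ For $|\zeta|<r$, define $\Gamma_\zeta$ on complex sequences $(v_0,\dots,v_L)$ with $\max_t|v_t|\le r$ by

$$\begin{aligned}(\Gamma_\zeta v)_0^s&=\zeta^s,&(\Gamma_\zeta v)_{t+1}^s&=A_t^sv_t^s+g_t^s(v_t),\\(\Gamma_\zeta v)_L^u&=\zeta^u,&(\Gamma_\zeta v)_t^u&=(A_t^u)^{-1}\big(v_{t+1}^u-g_t^u(v_t)\big),\end{aligned}\qquad0\le t<L. \tag{5}$$

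By (3), the entries in the right column have norm at most $(\theta+2\kappa)r<r$, and $\Gamma_\zeta$ is a $\mu$-contraction. A sequence is fixed exactly when it is an orbit segment with $v_0^s=\zeta^s$ and $v_L^u=\zeta^u$.

The iterates $\Gamma_\zeta^i(0)$ are holomorphic in $\zeta$, real for real $\zeta$, and within $\mu^ir$ of the fixed point. So the fixed point is holomorphic in $\zeta$ and real for real $\zeta$. Let $\Theta(z)$ be the fixed point for $\zeta=rz/(2n)$, written in the original coordinates, with $F(x_L)$ appended.

For $z\in\mathbb D$ we have $|\zeta|\le r/2$, so slightly rounded iterates remain in the ball. Rounding errors are amplified by at most $1/(1-\mu)$. Thus $O(k)$ iterations with $O(k)$ bits suffice, which proves (a). A sojourn has $|\zeta|<r/(4n)$, so uniqueness of the fixed point gives (b).

Now apply the right column of (5) around a cycle of blocks, with no boundary conditions. This is again a contraction, and its fixed point gives the $p_j$.

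If $\Delta$ is the difference of two orbit segments through the same blocks, then (5) gives

$$|\Delta_t|\le\mu\max(|\Delta_{t-1}|,|\Delta_t|,|\Delta_{t+1}|),\qquad0<t<L.$$

By induction, $\max_{i\le t\le L-i}|\Delta_t|\le2r\mu^i$. This proves (4), and the infinite case follows by letting $L\to\infty$. It also shows that the middle entries of $\Theta(0)$, for $L=O(k)$, approximate the periodic points within $2^{-k}$. ∎

For the remaining states we use *transit charts*

$$z\mapsto(x,F(x),\dots,F^{L+1}(x)),\qquad x=y+hz,\quad L<N.$$

Here $h>0$ is rational, and $y$ ranges over finitely many rational points such that the boxes $y+hQ$ cover $K$ and each meets it. For small $h$, these finitely many maps are holomorphic near $\mathbb D$ and satisfy (a).

**Lemma 3 (Taylor models).** *For any sojourn or transit chart $\Theta$, a rational polynomial map of degree $O(k)$ within $2^{-k}$ of $\Theta$ on $Q$ is computable in time polynomial in $L$ and $k$. The degree does not depend on $L$.*

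*Proof.* Let $g$ be a coordinate of $\Theta$, with $|g|\le M$ on $\mathbb D$. For $z\in Q$, apply Cauchy's estimate to $s\mapsto g(sz)$ on $|s|\le2$. The homogeneous Taylor term of degree $i$ is then at most $M2^{-i}$. Truncation at degree $D$ leaves an error of at most $M2^{-D}$, so $D=O(k)$ suffices.

For $|\alpha|\le D$, the forward difference quotient of order $\alpha$ with step $\tau\le1/(2D)$ is an average of $\partial^\alpha g$ over points of $[0,D\tau]^n$. Divided by $\alpha!$, it differs from the Taylor coefficient by at most $nD\tau(D+1)M2^{D+1}$, again by Cauchy's estimate. It suffices to take $\tau=2^{-O(k)}$ and evaluate $g$ to $O(k^2)$ bits at $(D+1)^n$ points. ∎

## 4 Reachability Analysis over Bounded Horizons

A *pattern* is a list $\Theta_1,\dots,\Theta_m$ of $m\le2q+1$ charts, at most $q$ of them sojourn charts, with $\sum_i(L_i+1)=T+1$. There are $O((T+1)^q)$ patterns.

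> **Algorithm 1.** Input: a horizon $T$, a circuit $J$, a nonempty rational polytope $\mathcal X\subset K$, and $\varepsilon=2^{-b}$.
>
> 1. Set $\eta=\Lambda^{-T}\min(\rho,\varepsilon)/12$.
> 2. For each pattern, compute polynomial maps $P_i$ within $\eta$ of $\Theta_i$ on $Q$. Let $\hat\xi(z)$ be the concatenation of $P_1(z_1),\dots,P_m(z_m)$, each without its last state.
> 3. Maximize $J(\hat\xi(z))$ within $\varepsilon/2$ over $x\in\mathcal X$ and $z\in Q^m$, subject to
> $$\|x-P_1^{\rm first}(z_1)\|\le\eta,\qquad\|P_i^{\rm last}(z_i)-P_{i+1}^{\rm first}(z_{i+1})\|\le2\eta\quad(i<m). \tag{6}$$
> 4. Return the largest value over all feasible patterns.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 computes $\max_{x_0\in\mathcal X}J(x_0,\dots,x_T)$ within $2^{-b}$, in time polynomial in $T$, $b$ and the lengths of $J$ and $\mathcal X$. For network loops, the degree of the polynomial is $O(nq)$.*

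*Proof.* By Lemmas 1 and 2, each orbit from $\mathcal X$ is a concatenation of chart values $\Theta_i(z_i)$ for some pattern. These parameters satisfy (6), and $\hat\xi(z)$ is within $\eta$ of the orbit.

Conversely, let $(x,z)$ be feasible. The corresponding concatenation $(y_t)$ of the exact values $\Theta_i(z_i)$ is a $4\eta$-pseudo-orbit with $\|y_0-x\|\le2\eta$. The errors $e_t=\|y_t-F^t(x)\|$ satisfy $e_{t+1}\le\Lambda e_t+4\eta$ as long as $e_t\le\rho$. Since $\Lambda\ge2$, induction gives

$$e_t+4\eta\le6\eta\Lambda^t\le\min(\rho,\varepsilon)/2,\qquad t\le T.$$

So $\hat\xi(z)$ is within $\varepsilon/2$ of the orbit of $x$. As $J$ is 1-Lipschitz, the output is correct.

Step 3 involves at most $n(2q+2)$ variables and polynomials of degree $O(T+b)$. Let $f_1,\dots,f_s$ be the affine inputs of $J$. For a threshold $\beta$, the signs of $\pm f_i(\hat\xi(z))-\beta$ determine whether $J(\hat\xi(z))\ge\beta$. Apply Fact 1 to these polynomials together with the constraints, and evaluate the circuit on each sign vector. This decides in polynomial time whether the value $\beta$ is reached. Bisection on $\beta$ completes the step.

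The number of patterns, the cost of Lemma 3 for a network, and the cost of Fact 1 all have degree $O(nq)$. ∎

The sensitivity $\Lambda^T$ is still present, but it now costs only $O(T)$ extra digits and Taylor terms.

**Remark 1 (ReLU loops).** Smoothness cannot simply be dropped. The ReLU loop $F(s,v)=\frac18(s,\ s-|2v-s|)$ is a $\frac12$-contraction of $[-1,1]^2$. From $(1,u)$, its state is $8^{-t}(1,\tau^t(u))$, where $\tau$ is the tent map.

Every sign pattern of $2v_t-s_t$, $t<m$, is realized by some $u$ with $\tau^m(u)=\frac12$, and then $|2v_t-s_t|\ge16^{-m}$. Substitute $(2v_t-s_t)/3$ for the variables of a Boolean formula. The resulting circuit has maximum at least $16^{-m}/3$ if the formula is satisfiable, and at most $0$ otherwise. The problem of Theorem 1 is therefore NP-hard for this loop.

## 5 Reachability Analysis over Unbounded Horizons

### 5.1 Shortening a trajectory

We reduce Problem 1 to a horizon $O(b+|\varphi|)$ by deleting the middle of each long sojourn. Two lemmas justify the deletion. The first repairs the resulting jumps at a cost independent of the horizon.

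**Lemma 4 (Shadowing).** *Under Assumptions 1 and 3, there are rationals $S\ge1$ and $\delta_0>0$ such that every forward-infinite $\delta$-pseudo-orbit in $K$ with $\delta\le\delta_0$ is within $S\delta$ of an orbit.*

See Appendix A for the proof. The second says that a short formula cannot count many repetitions.

**Lemma 5 (Stuttering).** *Let $u,w$ be finite sequences, with $w$ nonempty, and let $\xi$ be a bounded infinite sequence. If $m$ exceeds the nesting depth of temporal operators in $\varphi$, then $J_\varphi(uw^m\xi)=J_\varphi(uw^{m+1}\xi)$.*

*Proof.* We use induction on $\varphi$. Atoms and Boolean operations are immediate. For $\mathsf X$, move one copy of $w$ into $u$ and delete the first state.

For $\psi\,\mathsf U\,\chi$, label each position with the values of $\psi$ and $\chi$ there. By induction, the two label sequences have the forms $UW\Xi$ and $UWW\Xi$, where $W$ labels the first copy of $w$. We have

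$$[\psi\,\mathsf U\,\chi]_t=\max\big([\chi]_t,\ \min([\psi]_t,[\psi\,\mathsf U\,\chi]_{t+1})\big).$$

Hence $W$ transforms the value that follows it by a map of the form $s\mapsto\max(\alpha,\min(\alpha',s))$. Such a map is idempotent, so the two values agree. ∎

### 5.2 The main theorem

**Theorem 2.** *Under Assumptions 1–3, Problem 1 is solvable in time polynomial in $b$ and the lengths of $\varphi$ and $\mathcal X$. For network loops, the degree of the polynomial is $O(nq)$.*

*Proof.* Let $d$ be a common period of the points $p_j$. Set

$$\eta=\min\Big(\frac{\varepsilon}{8S},\frac{\delta_0}4\Big),\qquad\delta=\frac{\eta}{S(\Lambda+1)}.$$

Choose $\ell\ge1$ of size $O(b)$ with $C_0\mu^\ell\le\delta$, and put $T=N+q\big(2\ell+d(|\varphi|+2)\big)$. For a threshold $\beta$, define

$$V(\beta)=\max_{x_0\in\mathcal X^\eta}\ \max_j\ \min\Big\{J_\varphi\big(x_0,\dots,x_{T-1},p_j,F(p_j),\dots\big)-\beta,\ -\|x_T-p_j\|\Big\}. \tag{7}$$

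*Step 1: $V(\beta)$ is computable within $\eta$ in polynomial time.* The sequence in (7) has at most $T+d$ distinct suffixes. Each supremum in the semantics can therefore be restricted to the next $T+d$ positions. This makes the objective a circuit of polynomial size in $x_0,\dots,x_T$.

Replacing the $p_j$ by rational points within $\eta/2$ changes its value by at most $\eta/2$. Theorem 1 then applies. Membership in $\mathcal X^\eta$ is expressed with $n$ extra variables.

*Step 2: if $J^*_\varphi(\mathcal X)>\beta$, then $V(\beta)\ge-2\eta$.* Take an orbit $\xi$ from $\mathcal X$ with $J_\varphi(\xi)>\beta$, and decompose it by Lemma 1. Its last sojourn is infinite. In each sojourn, replace every state at least $\ell$ steps from the ends by the corresponding periodic point.

By (4), the new sequence $\xi'$ is within $\delta$ of $\xi$. It is thus a $(\Lambda+1)\delta$-pseudo-orbit in $K$, and it has the same initial state. It has the form

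$$\xi'=u_0\,w_1^{m_1}\,u_1\cdots u_{k-1}\,w_kw_kw_k\cdots,\qquad k\le q,$$

where each $w_i$ consists of $d$ consecutive periodic points. The $u_i$ have total length at most $N+q(2\ell+d)$.

Replace each $m_i$ by $\min(m_i,|\varphi|+1)$ to obtain $\xi''$. No new pair of consecutive states is created, so $\xi''$ is still a $(\Lambda+1)\delta$-pseudo-orbit. By Lemma 5,

$$J_\varphi(\xi'')=J_\varphi(\xi')>\beta-\delta.$$

From time $T$ onward, $\xi''$ is the orbit of some $p_j$.

Lemma 4 gives an orbit $(x_t)$ within $\eta$ of $\xi''$. It starts in $\mathcal X^\eta$ and satisfies $\|x_T-p_j\|\le\eta$. The sequence in (7) is also within $\eta$ of $\xi''$, so its value exceeds $\beta-\delta-\eta\ge\beta-2\eta$.

*Step 3: if $V(\beta)\ge-4\eta$, then $J^*_\varphi(\mathcal X^\varepsilon)\ge\beta-\varepsilon$.* A maximizing sequence in (7) is a $4\eta$-pseudo-orbit in $K$ with value at least $\beta-4\eta$. By Lemma 4, an orbit lies within $4S\eta$ of it. This orbit starts within $\eta+4S\eta\le\varepsilon$ of $\mathcal X$. Its value is at least $\beta-8S\eta\ge\beta-\varepsilon$.

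*Step 4: bisection.* Accept $\beta$ if the estimate from Step 1 is at least $-3\eta$, and reject it otherwise. Rejection implies $J^*_\varphi(\mathcal X)\le\beta$, and acceptance implies $J^*_\varphi(\mathcal X^\varepsilon)\ge\beta-\varepsilon$.

A bound on the atoms over $K$ supplies a low accepted threshold and a high rejected one. Bisect, keeping the lower endpoint accepted and the upper endpoint rejected, until they differ by at most $\varepsilon$. The lower endpoint satisfies (2). ∎

Taking $\varphi=\Diamond(c^\top x)$ gives the support function of the set reachable over all time, in the sense of (2). For regions of attraction, the enlargement of $\mathcal X$ is absorbed into an ordinary additive error.

**Corollary 1.** *Under Assumptions 1–3, let $\mathcal R\subset K$ be the region of attraction of an asymptotically stable equilibrium $p$. Given a rational box in $K$ with center $x_c$ and radius $R$, the number $\min\{R,\operatorname{dist}(x_c,K\setminus\mathcal R)\}$ is computable within $2^{-b}$ in time polynomial in $b$ and the input length.*

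*Proof.* Fix rational $\hat p$ and $a>0$ such that $\|p-\hat p\|\le a$ and the $3a$-ball around $\hat p$ lies in $\mathcal R$. The formula $\Box(\|x-\hat p\|-2a)$ has value at most $-a$ on orbits from $\mathcal R$, and at least $a$ on all other orbits in $K$.

Apply Theorem 2 with $\varepsilon<a$ to the box of radius $s\le R-\varepsilon$ around $x_c$. If $\hat J\le0$, the distance is at least $s$. Otherwise it is at most $s+\varepsilon$. Bisect on $s$. ∎

### 5.3 Finding the constants

The algorithms use finitely many rational constants that depend on the loop but not on the query. These need not be supplied by the user.

**Proposition 1.** *There is a single procedure that, given a network loop and a rational polytope $K$ satisfying the assumptions of Theorem 1 or Theorem 2, halts and returns valid constants for the corresponding algorithm.*

See Appendix A for the proof. We give no bound on the cost of this one-time preprocessing.

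## 6 A Dichotomy for Generic Loops

Let $K$ now be a convex polytope with nonempty interior. Let $\mathcal E$ be the space of $C^1$ embeddings $K\to\operatorname{int}K$, with the $C^1$ topology. Let $\mathcal H\subset\mathcal E$ consist of the maps with a *transverse homoclinic orbit* in $K$. This is a non-periodic orbit along which the stable and unstable manifolds of a hyperbolic periodic orbit meet transversally. It is the classical mechanism of chaos, and $\mathcal H$ is open.

**Proposition 2.** *For every $F\in\mathcal H$, Problem 1 is PSPACE-hard, even for a fixed $\mathcal X$ and a fixed $\varepsilon$.*

*Proof.* Let $z$ be a transverse homoclinic point for an orbit of period $d$. The closure $\Sigma$ of the orbit of $z$ is a hyperbolic set. Hence, for each $\gamma>0$, all sufficiently accurate pseudo-orbits in $\Sigma$ are within $\gamma$ of true orbits [24].

Since $z$ is isolated in $\Sigma$, we can choose rational $\hat z$ and $\gamma$ such that $\|z-\hat z\|\le\gamma$, the rest of $\Sigma$ is at least $5\gamma$ from $\hat z$, and the $3\gamma$-ball around $\hat z$ lies in $K$. Let $Z$ be the formula $3\gamma-\|x-\hat z\|$, and let $\mathcal X$ be the $2\gamma$-ball around $\hat z$. Call a time at which $Z$ holds a *tick*.

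Follow $z$ forward to the periodic orbit, and return along its backward orbit. This gives sufficiently accurate closed pseudo-orbits through $z$ of two lengths, $g$ and $g+d$. Concatenating and shadowing them produces orbits from $\mathcal X$ with any prescribed sequence of gaps $g$ and $g+d$ between ticks. Along these orbits, $|[Z]_t|\ge\gamma$ for all $t$.

Satisfiability of LTL with one proposition $a$ is PSPACE-complete [25]. Translate such a formula by a map $\psi\mapsto\bar\psi$ that commutes with Boolean operations and satisfies

$$\bar a=\mathsf X^gZ,\qquad\overline{\mathsf X\psi}=\mathsf X\big(\neg Z\ \mathsf U\ (Z\wedge\bar\psi)\big),\qquad\overline{\psi\,\mathsf U\,\chi}=(\neg Z\vee\bar\psi)\ \mathsf U\ (Z\wedge\bar\chi).$$

On any sequence with infinitely many ticks, $\bar\psi$ holds at a tick exactly when $\psi$ holds on the word of truth values of $\bar a$ at that tick and the later ones.

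Put $\varphi=Z\wedge\Box\Diamond Z\wedge\bar\psi$, which has size $O(|\psi|)$. If $\psi$ is unsatisfiable, then $J_\varphi\le0$ on every orbit. If $\psi$ is satisfiable, one of the orbits above has $J_\varphi\ge\gamma$. For $\varepsilon<\gamma/2$, (2) distinguishes the two cases. ∎

We use the following theorem of Crovisier [21]: *every $C^1$ diffeomorphism of a closed manifold can be $C^1$-approximated by one that is Morse–Smale or has a transverse homoclinic orbit.* We also use that Morse–Smale diffeomorphisms form a $C^1$-open set [26].

**Theorem 3.** *There is an open set $\mathcal M\subset\mathcal E$, disjoint from $\mathcal H$, such that $\mathcal M\cup\mathcal H$ is dense in $\mathcal E$. For every $F$ satisfying Assumption 1, Problem 1 is solvable in polynomial time if $F\in\mathcal M$, and is PSPACE-hard if $F\in\mathcal H$.*

*Proof.* Let $\mathcal M$ consist of the maps in $\mathcal E$ that extend to Morse–Smale diffeomorphisms of the sphere $\mathbb R^n\cup\{\infty\}$. It is disjoint from $\mathcal H$. It is open, because a $C^1$-small perturbation on $K$ extends to a $C^1$-small perturbation supported near $K$.

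*The assumptions hold on $\mathcal M$.* The chain recurrent set of a Morse–Smale diffeomorphism is its finite set of hyperbolic periodic points. This gives Assumption 2.

For Assumption 3, invertibility of $DF$ settles the one-sided case. Along a two-sided orbit, $\lambda_t^\top v_t$ is constant whenever $v_{t+1}=DF(x_t)v_t$. If $v_0$ is tangent to the stable or unstable manifold through $x_0$, then $v_t\to0$ in one time direction. For bounded $\lambda$, the covector $\lambda_0$ therefore annihilates both tangent spaces. These span $\mathbb R^n$, so $\lambda=0$.

Theorem 2 and Proposition 2 now give the complexity claims.

*Density.* It suffices to approximate a smooth $F\in\mathcal E$. Translate so that $0\in\operatorname{int}K$. The embeddings

$$x\mapsto sF(0)+\frac{F(sx)-F(0)}{s}$$

join $F$ to $DF(0)$, which is joined in $GL_n$ to $D=\operatorname{diag}(\pm1,1,\dots,1)$. Scale this path by a small $c\in(0,1)$, so that all images of $K$ lie in $\operatorname{int}K$, and join $cF$ to $F$ by scaling.

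By the isotopy extension theorem [27], there is a diffeomorphism $\Phi$, equal to the identity outside a compact subset of $\operatorname{int}K$, with $\Phi(cDx)=F(x)$ on $K$. Then $G=\Phi\circ cD$ extends $F$ to the sphere. It has a hyperbolic source at $\infty$, and every other orbit enters $\operatorname{int}K$ and stays there. These properties persist under $C^1$-small perturbations.

Apply Crovisier's theorem to $G$. If the approximant is Morse–Smale, its restriction lies in $\mathcal M$. Otherwise it has a transverse homoclinic orbit to a saddle, and the saddle must lie in $\operatorname{int}K$. The homoclinic orbit lies in $K$ in the distant past, and hence at all times. So the restriction lies in $\mathcal H$. ∎

Tanh networks with rational weights are dense in $\mathcal E$ [28], so the dichotomy holds on an open and dense subset of the network loops in $\mathcal E$. Density here allows the network to grow and all coordinates of $F$ to be perturbed. We do not claim it for a fixed architecture or a fixed plant.

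## 7 Conclusion

Expanding trajectories in boundary data makes end-to-end Taylor abstraction complete and polynomial-time for analytic Morse–Smale loops, over both bounded and unbounded horizons. Among generic invertible loops, this is the entire tractable class unless P = PSPACE.

These are complexity results. The constants may be large, and the algorithms have not been implemented. A natural next step is to solve the matching problems (6) with numerical BnB in place of algebraic methods. Loops with persistent disturbances or quasi-periodic attractors are not covered.

## Appendix A: Proofs

### Proof of Lemma 1

At each periodic point $p$, split $\mathbb R^n$ into the stable and unstable generalized eigenspaces of the return map. The Jacobian $DF(p)$ maps the stable space into the next stable space, and the unstable space bijectively onto the next unstable space.

Choose adapted Euclidean norms in which the stable maps and the inverse unstable maps have norm below a rational $\theta<1$. In the corresponding coordinates centered at $p$, we have $g(0)=0$ and $Dg(0)=0$. For small $r$, the blocks are disjoint, lie in $\operatorname{int}K$, and satisfy (3). These conditions are strict. We may therefore replace the coordinates and matrices by rational ones, keeping each $p$ in its core.

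Choose $0<a\le\rho$ such that each core contains the $2a$-ball around its periodic point, and distinct periodic points are more than $(\Lambda+2)a$ apart. We claim the following.

1. There is $a'\in(0,a)$ such that every $a'$-pseudo-orbit in $K$ that starts and ends within $a'$ of $O_i$ stays within $a$ of $O_i$.
2. There is $\delta>0$ such that every closed $\delta$-pseudo-orbit in $K$ stays within $a'$ of the periodic points.

If the first claim fails, take counterexamples with $a'\to0$. Their first points farther than $a$ from $O_i$ accumulate at some $y$ with $a\le\operatorname{dist}(y,O_i)\le\Lambda a$. Closing the counterexamples along $O_i$ shows that $y$ is chain recurrent. But $y$ is not periodic, which contradicts Assumption 2. Counterexamples to the second claim would likewise accumulate at a chain recurrent point that is not periodic.

By the separation of the periodic points, the pseudo-orbits in the first claim follow the cores in cyclic order. So the part of an orbit from its first to its last visit within $a'$ of $O_i$ is a sojourn. If there is no last visit, this sojourn is infinite.

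Cover $K$ by $N$ cubes of side $\delta$. Two states of an orbit in the same cube yield a closed $\delta$-pseudo-orbit through the earlier one. By the second claim, each cube contains at most one of the states outside the sojourns. ∎

### Proof of Lemma 4

For a finite $\delta$-pseudo-orbit $y_0,\dots,y_T$ in $K$, put $A_t=DF(y_t)$ and $(\mathcal Lv)_{t+1}=v_{t+1}-A_tv_t$ for $0\le t<T$. The transpose is

$$(\mathcal L^\top\lambda)_t=\lambda_t-A_t^\top\lambda_{t+1},\qquad0\le t\le T,\qquad\lambda_0=\lambda_{T+1}=0.$$

*Step 1: an adjoint estimate.* There are $C$ and $\delta_1>0$ such that, for all $T$ and all $\delta\le\delta_1$,

$$\|\lambda\|\le C\|\mathcal L^\top\lambda\|. \tag{8}$$

Otherwise, take counterexamples with $\delta\to0$, $\|\lambda\|=1$ and $\|\mathcal L^\top\lambda\|\to0$. Continue each pseudo-orbit as a true orbit, and continue $\lambda$ by zero. Let $s$ be an index with $\|\lambda_s\|=1$.

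If $s$ stays bounded along a subsequence, a diagonal argument gives a one-sided orbit with a nonzero bounded adjoint solution and $\lambda_0=0$. If not, shifting time by $s$ gives a two-sided orbit with a nonzero bounded adjoint solution. Both contradict Assumption 3.

*Step 2: a bounded right inverse.* Choose $\omega\in(0,1)$ with $Cn\Lambda(\omega^{-1}-1)\le\frac12$, and let $w_t=\omega^{|t-s|}$. Then

$$(\mathcal L^\top(w\lambda))_t=w_t(\mathcal L^\top\lambda)_t+(w_t-w_{t+1})A_t^\top\lambda_{t+1}. \tag{9}$$

The last term has norm at most $\|w\lambda\|/(2C)$. Applying (8) to $w\lambda$ gives

$$\|\lambda_s\|\le\|w\lambda\|\le2C\sum_t\omega^{|t-s|}\|(\mathcal L^\top\lambda)_t\|.$$

Summing over $s$ yields $\|\lambda\|_1\le C'\|\mathcal L^\top\lambda\|_1$, where $C'=4nC/(1-\omega)$. By duality, every equation $\mathcal Lv=e$ has a solution with $\|v\|\le C'\|e\|$.

*Step 3: the nonlinear correction.* Let $R(v)_{t+1}=y_{t+1}+v_{t+1}-F(y_t+v_t)$, so that $\|R(0)\|\le\delta$. Suppose

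$$\delta\le\delta_0:=\min\Big\{\delta_1,\ \frac{\rho}{2C'},\ \frac1{4C'^2H}\Big\}.$$

For $\|v\|,\|v'\|\le2C'\delta$, the Hessian bound gives

$$\|R(v')-R(v)-\mathcal L(v'-v)\|\le2C'\delta H\|v'-v\|.$$

Starting from $v=0$, repeatedly add a solution $u$ of $\mathcal Lu=-R(v)$ with $\|u\|\le C'\|R(v)\|$. Each step at least halves the residual. The iterates therefore stay in the ball of radius $2C'\delta$ and converge to a zero of $R$.

This proves the finite statement for any $S\ge2C'$. Letting $T\to\infty$ and taking a limit point of the initial states proves the lemma. ∎

### Proof of Proposition 1

A strip of holomorphy and local bounds on $F$ and its derivatives are computable from the weights. A true strict inequality between computable continuous functions on a product of rational polytopes and balls can be confirmed by subdivision. We enumerate candidate constants and run the following tests in parallel.

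*The frame.* Its defining conditions are strict inequalities of this kind. By Lemma 2, each cycle of a valid frame carries its own periodic orbit, so there are at most $q$ cycles.

*The integer $N$.* For small rational $\delta\le\rho$, form a graph on the cubes of a $\delta$-grid that meet $K$. Mark a rational point of $K$ in each cube. Draw an edge when a $\delta$-accurate value of $F$ at the first cube's mark is within $(\Lambda+1)\delta$ of the second cube. Every orbit follows a walk, and the marks along any walk form a $(\Lambda+3)\delta$-pseudo-orbit.

Search for vertex sets $Z_i$, one per cycle of the frame, with two properties:

- Every vertex on a closed walk lies in some $Z_i$.
- Every walk from $Z_i$ to $Z_i$, including those of length zero, follows the cores of cycle $i$ in order.

This is a finite test. If it succeeds, Lemma 1 holds with $N$ equal to the number of vertices, and the transit charts are then explicit. The two claims in the proof of Lemma 1 show that it succeeds for the frame constructed there and small $\delta$. One takes $Z_i$ to be the cubes whose marks are within $a'$ of $O_i$.

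*The shadowing constants.* Search for integers $C$ and $W\ge4Cn\Lambda$ such that $\|\mathcal L^\top\lambda\|>1/C$ for every $\|\lambda\|=1$ and every true orbit in $K$ with $2W$ steps. Such a pair exists by (8).

A $\delta$-pseudo-orbit of this length stays within $\delta\Lambda^{2W}$ of an orbit when that number is at most $\rho$. The Hessian bound therefore gives an explicit $\delta_1$ such that (8) holds with constant $2C$ for all $\delta_1$-pseudo-orbits of length $2W$.

For arbitrary length, extend the pseudo-orbit and $\lambda$ as in Step 1 above, and choose $s$ with $\|\lambda_s\|=\|\lambda\|$. Let $w_t=\max(0,1-|t-s|/W)$. Apply the length-$2W$ estimate to $w\lambda$ on the window starting at $\max(0,s-W)$. By (9),

$$\|\lambda\|\le2C\big(\|\mathcal L^\top\lambda\|+n\Lambda\|\lambda\|/W\big).$$

So (8) holds with constant $4C$ for all lengths. Steps 2 and 3 of the preceding proof then give $S$ and $\delta_0$ explicitly. ∎
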